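# POSITIVITY OF THE SECOND VARIATION AS A SUFFICIENT CONDITION FOR ANALYTIC OPTIMAL CONTROL PROBLEMS SUBJECT TO ARBITRARILY STRUCTURED DIFFERENTIAL ALGEBRAIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with differential-algebraic equations (DAEs) of arbitrary structure and with mixed or pure state constraints. Suppose that the data, a KKT point and its multipliers are real analytic, and that the second variation is positive on the nonzero smooth solutions of the linearized equality and strongly active constraints. We prove that the KKT point is a strict local minimizer in $W_{m,\infty}$ for some finite $m$. No index, rank condition, Legendre-Clebsch condition or coercivity is assumed. For smooth problems without inequality constraints whose Jacobi DAE has finite index, we give an explicit $m$ and show that it cannot be lowered in general.

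*2020 Mathematics Subject Classification.* 49K15, 34A09, 49M37.

*Key words and phrases.* Optimal control, differential algebraic equation, second order sufficient conditions, singular extremal, Jacobi equation, Riccati inequality.

## 1. Introduction

This paper is concerned with sufficient conditions for optimal control problems whose dynamics is a differential-algebraic equation (DAE) with no prescribed structure. In such a DAE the control may enter the algebraic equations, the state may depend on derivatives of the control, and the index may change with time or from one trajectory to the next. Index reduction is then not available in general. Where it is available, the reduced problem is often singular, because the cost does not penalize the derivatives of the control that have become the new inputs.

Necessary conditions for unstructured DAEs are derived in [12] under constant rank hypotheses, and linear-quadratic problems are studied in [13]. For nonlinear Hessenberg DAEs of arbitrary index, Martens and Gerdts [16] give sufficient conditions based on a rank condition, the strengthened Legendre-Clebsch condition and a Riccati equation. They name pure state constraints and arbitrarily structured DAEs as open directions. Convergence of discretizations for index two is proved in [17]. In [19] a penalty method is shown to converge in cost and constraint residual without index assumptions.

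For ordinary differential equations (ODEs), sufficient conditions rest on coercivity of the second variation, see [18, 5] and, for piecewise regular extremals, [1]. For singular arcs, coercivity is imposed after a Goh transformation [9, 3, 2, 21]. Mere positivity has been known to be insufficient for a weak minimum since Scheeffer [22]. In a different context, [4] obtains obstructions to the controllability of scalar-input ODEs at an equilibrium by absorbing cubic remainders with Gagliardo-Nirenberg inequalities, for controls that are small in a sharp Sobolev norm. We borrow this idea. The exponent $2q$ below has its counterpart there.

We show that for analytic problems Scheeffer's phenomenon disappears once finitely many derivatives are included in the neighborhood, whatever the DAE. The results are as follows.

- Let the data, the KKT point and its multipliers be analytic. Then positivity of the second variation on the critical space implies strict local minimality in $W_{m,\infty}$ for some $m$, with almost quadratic growth of the $L_1$ penalty function. Under strict complementarity and a second order solvability condition, positivity is also necessary for this growth (Theorem 4.1).
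- Under the assumptions of the sufficiency statement, polynomial discretizations of the penalty function have local minimizers that converge exponentially (Corollary 4.3).
- Let the problem and the KKT point be $C^\infty$, let there be no inequality constraints, and let the Jacobi DAE have finite index. Then positivity suffices with $m=\mu+2q$, where $\mu$ and $2q$ count the derivatives lost by the linearized DAE and by the Jacobi DAE (Theorem 5.1). This value is sharp for every pair $(\mu,q)$. If $\mu=0$, it is sharp for every accessory problem that satisfies these assumptions (Theorem 5.2, Example 6.2).

We know of no earlier sufficient condition for nonlinear DAEs that dispenses with both rank conditions and coercivity. For ODEs the results cover singular arcs of any order with any number of controls. For $m>0$ the conclusion is weaker than weak local minimality, and the examples show that this is unavoidable. The results do not contain the theorem of [16], which allows measurable reference controls.

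On $I=[t_0,t_f]$, with $z=(x,y,u)$ taking values in $\mathbb R^n$, the problem **(OCP)** reads:

Minimize
$$J(z):=\varphi(x(t_0),x(t_f))+\int_{t_0}^{t_f}f_0(t,z(t))\,dt$$
with respect to $x\in W_{1,\infty}$ and $y,u\in L_\infty$, subject to the DAE
$$\dot x(t)=f(t,z(t)),\qquad 0=g(t,z(t)),$$
the boundary conditions $\psi(x(t_0),x(t_f))=0$, and the constraints $c(t,z(t))\le0$.

The numbers of components of $g,\psi,c$ are arbitrary, and $g$ and $c$ need not depend on $y$ or $u$. A fully implicit DAE is included by setting $\dot x=y$.

Section 2 fixes notation and assumptions, and Section 3 treats linear DAEs with analytic coefficients. The analytic case is settled in Section 4 and the case of finite index in Section 5. Section 6 contains examples.

## 2. Preliminaries

We write $\|\cdot\|_{j,s}$ for the norm of the Sobolev space $W_{j,s}$ on $I$, and put $\|\cdot\|_s:=\|\cdot\|_{0,s}$ and $|\cdot|_j:=\|\cdot\|_{j,\infty}$. The $L_2$ scalar product is $\langle\cdot,\cdot\rangle$, and $D=d/dt$. Smooth means $C^\infty$ on the closed interval. For a variation $h$ of $z$ we denote its $x$-component by $h_x$ and set $\partial h:=(h_x(t_0),h_x(t_f))$. Evaluation along $\hat z$ is indicated by $[t]$.

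A feasible $\hat z$ is a *strict local minimizer of order $m$* if $J(z)>J(\hat z)$ for all feasible $z\ne\hat z$ with $|z-\hat z|_m$ sufficiently small. Order $0$ is the usual weak local minimum.

Given multipliers $\lambda_f,\lambda_g,\eta,\lambda_0$, we define
$$\mathcal H:=f_0+\lambda_f^\top f+\lambda_g^\top g+\eta^\top c,\qquad \kappa:=\varphi+\lambda_0^\top\psi,$$
$$\mathcal L(z):=\kappa(\partial z)+\int_I\big(\mathcal H(t,z)-\lambda_f^\top\dot x\big)\,dt .$$
A feasible $\hat z$ is a *KKT point* if
$$\dot\lambda_f=-\mathcal H'_x[t]^\top,\quad \mathcal H'_y[t]=0,\quad\mathcal H'_u[t]=0,\quad \eta\ge0,\quad\eta^\top c[t]=0,$$
$$\lambda_f(t_0)^\top=-\kappa'_{x_0},\qquad\lambda_f(t_f)^\top=\kappa'_{x_f}.$$
We always assume the following.

**(A1)** $\hat z$ is a KKT point. The data, $\hat z$ and the multipliers are smooth.

In Sections 3 and 4 we also assume:

**(A2)** The data are real analytic near $\hat z$. The functions $\hat z,\lambda_f,\lambda_g,\eta$ are real analytic on $I$, endpoints included.

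Let $I_+:=\{i\mid\eta_i\not\equiv0\}$ index the strongly active constraints. Under (A2) we have $c_i[\cdot]\equiv0$ for $i\in I_+$. Put
$$F(z):=\big(f(\cdot,z)-\dot x,\ g(\cdot,z),\ (c_i(\cdot,z))_{i\in I_+}\big),\qquad L:=F'(\hat z),\qquad Bh:=\psi'(\partial\hat z)\,\partial h .$$
The *critical space* and the *second variation* are
$$X:=\{h\text{ smooth}\mid Lh=0,\ Bh=0\},$$
$$Q(h,k):=\int_I h^\top\mathcal H''_{zz}[t]\,k\,dt+\partial h^\top\kappa''\,\partial k,\qquad Q(h):=Q(h,h).$$
We call $(L,B,Q)$ the *accessory problem*. Since $\mathcal L'(\hat z)=0$, Taylor's formula gives, for small $|h|_0$,
$$\mathcal L(\hat z+h)=J(\hat z)+\tfrac12Q(h)+O\big(\|h\|_3^3+|\partial h|^3\big).\tag{2.1}$$
Our only second order assumption is:

**(A3)** $Q(h)>0$ for every $h\in X\setminus\{0\}$.

**Remark 2.1.** Several other situations reduce to this one.

(i) An endpoint inequality $\chi\le0$ can be written as $\chi-s=0$ with an additional constant state $s\le0$.

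(ii) A KKT point that is analytic on each of finitely many closed subintervals is treated by mapping these onto $I$ and stacking the variables. Continuity of $x$ becomes a boundary condition, and atoms of state constraint multipliers at the junctions become multipliers of endpoint inequalities. The norm $|\cdot|_m$ is then taken piecewise.

(iii) For higher index, the multiplier of $g$ may contain Dirac measures and their derivatives at the endpoints. These are covered by appending the corresponding time derivatives of $g$ to $\psi$, after turning the variables that occur in them into differential states. The smooth feasible trajectories do not change.

## 3. Linear DAEs with analytic coefficients

An *analytic operator* is a matrix $A$ of ordinary differential operators with coefficients analytic on $I$. We first show that $A$ has closed range in $C^\infty$. This is essentially a consequence of the following theorem of Kuznetsov [14] and Malgrange [15].

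*Let $\Theta$ be smooth and $e\in\mathbb N$. Every formal power series solution of $s^e\,W'(s)=\Theta(s,W(s))$ at $s=0$ is the Taylor series of a smooth solution near $0$.*

The differential operators with coefficients meromorphic on $I$ form a ring with left and right division with remainder. Elementary row and column operations therefore give invertible matrices $U,V$ over this ring with
$$UAV=\begin{pmatrix}\operatorname{diag}(T_1,\dots,T_r)&0\\0&0\end{pmatrix},\qquad T_i\neq0.\tag{3.1}$$
See [8, Ch. 8], and [10] for the use of this form in systems theory.

Let $\Sigma\subset I$ be a finite set containing $t_0,t_f$, the poles of the coefficients of $U^{\pm1},V^{\pm1},T_i$, and the zeros of the leading coefficients of the $T_i$. Let $\mathcal D_\Sigma$ denote the smooth functions with compact support in $I\setminus\Sigma$. Let $\mathcal F_N$ denote the smooth functions that vanish to order at least $N$ at each point of $\Sigma$. Each of the above operators maps $\mathcal F_{N+e}$ into $\mathcal F_N$ for some $e$ independent of $N$.

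Consider one entry $T=T_i$ and a point $\tau\in\Sigma$, and put $s=t-\tau$. Collecting the terms $\alpha_jD^j$ of $T$ for which $\operatorname{ord}_\tau\alpha_j-j$ takes its least value $e$, we get
$$Ts^N=\pi(N)\,s^{N+e}+O(s^{N+e+1})$$
with a nonzero polynomial $\pi$. Let $N_0$ exceed the real roots of all these polynomials, and let $N_1$ be sufficiently large. For $b\in\mathcal F_{N_1}$, recursion gives a formal solution of $Tw=b$ at $\tau$ that vanishes to order $N_0$. By the quoted theorem, applied to the companion system, it is the Taylor series of a smooth local solution. If $T$ has order zero, we simply divide.

Choose these local solutions linearly in $b$. Each of them extends over the adjacent components of $I\setminus\Sigma$, where the equation is regular. They fit together if their Cauchy data agree at the midpoints of the components. Hence $Tw=b$ has a solution $w\in\mathcal F_{N_0}$ for all $b$ in a subspace of finite codimension of $\mathcal F_{N_1}$.

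Now let $\mathcal W$ be the closed space of smooth $b$ with $(Ub)_i=0$ on $I\setminus\Sigma$ for all $i>r$. It contains the range of $A$. Take $N_0$ so large that $V\mathcal F_{N_0}\subset C^\infty$, and take $N_2$ with $U\mathcal F_{N_2}\subset\mathcal F_{N_1}$. For $b$ in a subspace of finite codimension of $\mathcal W\cap\mathcal F_{N_2}$ we can solve $T_iw_i=(Ub)_i$ in $\mathcal F_{N_0}$ for all $i\le r$. With $w_i=0$ for $i>r$, the function $Vw$ is smooth and $AVw=b$.

Thus the range of $A$ has finite codimension in $\mathcal W$. The range of $(A,B)$ then has finite codimension in $\mathcal W\times\mathbb R^{n_\psi}$. A continuous linear map between Fréchet spaces whose range has finite codimension has closed range. The open mapping theorem now yields the following.

**Lemma 3.1.** *For every analytic operator $A$ there are $j$ and $C$ such that for every smooth $h$ there is a smooth $h_1$ with*
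$$Ah_1=Ah,\qquad Bh_1=Bh,\qquad |h_1|_0\le C\big(|Ah|_j+|Bh|\big).$$
*The same holds with $B$ omitted.*

Next we construct an Euler-Lagrange operator for $Q$ that contains no multipliers. Apply (3.1) to $A=L$, and let $V_2$ consist of the last $n-r$ columns of $V$. For $\varpi(t)=\prod_{\tau\in\Sigma}(t-\tau)^e$ with $e$ large, $K:=V_2\circ\varpi$ is an analytic operator. We have $LK=0$, so $K\mathcal D_\Sigma\subset X$.

Conversely, let $h\in\mathcal D_\Sigma$ and $Lh=0$. The first $r$ components of $V^{-1}h$ are compactly supported solutions of regular homogeneous ODEs, so they vanish. Hence $h\in K\mathcal D_\Sigma$.

With the formal adjoint $K^*$ we put $E:=K^*\mathcal H''_{zz}[\cdot]$. If $r=n$, then $K$ and $E$ are void. For smooth $h$,
$$\langle Eh,\vartheta\rangle=Q(h,K\vartheta)\qquad\text{for all }\vartheta\in\mathcal D_\Sigma.\tag{3.2}$$

Apply (3.1) to the stacked operator $A=(L,E)$. Suppose that fewer than $n$ diagonal entries occur. Applying the last column of the new matrix $V$ to a test function with small support gives a nonzero $h\in\mathcal D_\Sigma$ with $Lh=0$ and $Eh=0$. Then $h=K\vartheta\in X$ and $Q(h)=\langle Eh,\vartheta\rangle=0$, which contradicts (A3). So there are $n$ diagonal entries. Away from a finite set, $Ah=0$ is therefore equivalent to $n$ regular scalar ODEs. This proves the next lemma.

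**Lemma 3.2.** *Under (A1)–(A3) the space $\mathcal N:=\{h\text{ smooth}\mid Lh=0,\ Eh=0\}$ has finite dimension.*

Finally we need an interpolation argument. Choose $\varrho\in C_c^\infty(0,1)$ with $\int\varrho=1$ and $\int s^i\varrho(s)\,ds=0$ for $1\le i<m$. For $t\in I\setminus\Sigma$ and small $\delta$, uniformly in $t$, one of the two functions $\delta^{-1}\varrho(\pm(\cdot-t)/\delta)$ lies in $\mathcal D_\Sigma$. If $|\langle w,\vartheta\rangle|\le\beta|\vartheta|_j$ on $\mathcal D_\Sigma$, then testing with this function gives
$$|w|_0\le C_m\big(\beta\,\delta^{-j-1}+\delta^m|w|_m\big).$$
We take $\delta=\beta^{1/(m+j+1)}$ with $m$ large. The derivative $w^{(i)}$ satisfies the same hypothesis with $j+i$ in place of $j$.

For sequences with $a_l\to0$ we write $b_l\preceq a_l^\alpha$ if $b_l=O(a_l^{\alpha'})$ for every $\alpha'<\alpha$. We have shown the following.

**Lemma 3.3.** *Let $(w_l)$ be bounded in $C^m$ for every $m$. Suppose that $|\langle w_l,\vartheta\rangle|\le\beta_l|\vartheta|_j$ on $\mathcal D_\Sigma$ for some fixed $j$, with $\beta_l\preceq a_l^\alpha$ and $\alpha>0$. Then $|w_l|_i\preceq a_l^\alpha$ for every $i$.*

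The hypothesis on $\langle w_l,\vartheta\rangle$ holds in particular if $\|w_l\|_1\preceq a_l^\alpha$.

## 4. Sufficient conditions

Let (A1)–(A3) hold and fix $\theta\in(0,1)$. We measure infeasibility by
$$\mathcal V(z):=\|f(\cdot,z)-\dot x\|_1+\|g(\cdot,z)\|_1+\|c(\cdot,z)_+\|_1+|\psi(\partial z)|.$$
We shall find $m\ge1$ and $\varepsilon,\omega>0$ such that
$$J(z)+\omega\,\mathcal V(z)\ge J(\hat z)+|z-\hat z|_0^{2+\theta}\qquad\text{whenever }|z-\hat z|_m\le\varepsilon.\tag{4.1}$$
It suffices to consider smooth $z$. Indeed, both sides are continuous in $W_{1,1}$, and extension followed by mollification increases $|z-\hat z|_m$ by at most a fixed factor.

Suppose that no such $m,\varepsilon,\omega$ exist. Then for each $l\in\mathbb N$ there is a smooth $h=h_l\ne0$ with $|h|_l\le1/l$ such that $z=\hat z+h$ satisfies
$$J(z)+l\,\mathcal V(z)<J(\hat z)+a^{2+\theta},\qquad a:=|h|_0.\tag{4.2}$$
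We suppress the index $l$. The sequences $h$ and $F(z)$ are bounded in every $C^m$. By Lemma 3.3, $|h|_i\preceq a$ for every $i$.

*Step 1: the residual.* Since $c_i=-|c_i|+2(c_i)_+$, there is $\omega_0$ with
$$\mathcal L(z)\le J(z)+\omega_0\mathcal V(z)-\sum_i\|\eta_i\,c_i(\cdot,z)\|_1 .$$
For $l\ge\omega_0+1$, this inequality together with (2.1) and (4.2) gives
$$\tfrac12Q(h)+\mathcal V(z)+\sum_i\|\eta_i\,c_i(\cdot,z)\|_1\le Ca^{2+\theta}.\tag{4.3}$$
As $|Q(h)|\le Ca^2$, the last two terms on the left are $O(a^2)$.

Let $i\in I_+$. By Lemma 3.3, $|\eta_ic_i(\cdot,z)|_j\preceq a^2$ for every $j$. Multiplication by $\eta_i$ is an injective analytic operator, so Lemma 3.1 gives $|c_i(\cdot,z)|_0\preceq a^2$. Hence $\|F(z)\|_1\preceq a^2$, and Lemma 3.3 gives $|F(z)|_j\preceq a^2$ for every $j$.

Taylor's formula and the Leibniz rule give $|F(z)-Lh|_j\le C_j|h|_j^2$ and $|\psi(\partial z)-Bh|\le Ca^2$. Therefore
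$$|Lh|_j+|Bh|\preceq a^2\qquad\text{for every }j.\tag{4.4}$$

*Step 2: the Euler-Lagrange operator.* By Lemma 3.1 and (4.4), we can write $h=h_0+h_1$ with $h_0\in X$ and $|h_1|_0\preceq a^2$. The form $Q$ is bounded with respect to $|\cdot|_0$, and $\theta<1$. So (4.3) gives
$$0\le Q(h_0)\le Q(h)+C\big(a|h_1|_0+|h_1|_0^2\big)\le Ca^{2+\theta}.$$
Since $Q$ is nonnegative on $X$, the Cauchy-Schwarz inequality holds there. Let $j$ be the order of $K$. For $\vartheta\in\mathcal D_\Sigma$ we obtain from (3.2)
$$|\langle Eh,\vartheta\rangle|\le Q(h_0)^{1/2}Q(K\vartheta)^{1/2}+C|h_1|_0|K\vartheta|_0\le Ca^{1+\theta/2}|\vartheta|_j .$$
The sequence $Eh$ is bounded in every $C^m$. Lemma 3.3 thus gives
$$|Eh|_i\preceq a^{1+\theta/2}\qquad\text{for every }i.\tag{4.5}$$

*Step 3: compactness.* Apply Lemma 3.1 to $A=(L,E)$. By (4.4) and (4.5), the distance of $h$ from $\mathcal N$ in the norm $|\cdot|_0$ is $o(a)$. By Lemma 3.2, a subsequence of $h/a$ converges uniformly to some $h_*\in\mathcal N$ with $|h_*|_0=1$. From (4.4) we get $Bh_*=0$, so $h_*\in X$. From (4.3) we get $Q(h_*)\le0$. This contradicts (A3), and (4.1) is proved.

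For the converse we use one more assumption.

**(A4)** For $i\notin I_+$ we have $c_i[t]<0$ on $I$. For every $h\in X$ there is a smooth $w$ with $Lw+F''(\hat z)(h,h)=0$ and $Bw+\psi''(\partial h,\partial h)=0$.

The second part holds, for instance, if $(L,B)$ is surjective on smooth functions. We arrive at our main result.

**Theorem 4.1.** *Let (A1) and (A2) hold.*

*(i) If (A3) holds, then for every $\theta\in(0,1)$ there are $m\in\mathbb N$ and $\varepsilon,\omega>0$ such that (4.1) holds. In particular, $\hat z$ is a strict local minimizer of (OCP) of order $m$.*

*(ii) If (A4) holds, and (4.1) holds for some $\theta\in(0,1)$ and some $m,\varepsilon,\omega$, then (A3) holds.*

*Proof.* Part (i) was shown above. For (ii), let $h\in X\setminus\{0\}$, take $w$ from (A4), and put $z_s=\hat z+sh+\frac12s^2w$. Then $F(z_s)$, $\psi(\partial z_s)$ and $\mathcal V(z_s)$ are $O(s^3)$. By (2.1),
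$$J(z_s)+\omega\mathcal V(z_s)=J(\hat z)+\tfrac12s^2Q(h)+O(s^3).$$
If $Q(h)\le0$, this contradicts (4.1) for small $s>0$. ☐

**Remark 4.2.** Assumption (A3) can be checked with a non-strict Riccati inequality of the kind used in singular linear-quadratic control [7]. For a symmetric $C^1$ matrix function $P$ and $h\in\mathbb R^n$, put
$$\mathcal R(t,h):=h^\top\mathcal H''_{zz}[t]h+h_x^\top\dot P(t)h_x+2h_x^\top P(t)f'_z[t]h .$$
For $h\in X$, integrating $\frac d{dt}(h_x^\top Ph_x)$ gives
$$Q(h)=\int_I\mathcal R(t,h(t))\,dt+\partial h^\top\big(\kappa''+\operatorname{diag}(P(t_0),-P(t_f))\big)\partial h .$$
Suppose that $\mathcal R(t,\cdot)\ge0$ on the common kernel of $g'_z[t]$ and $c'_{i,z}[t]$, $i\in I_+$, and that the boundary term is nonnegative on $\ker\psi'$. Then (A3) holds if $h=0$ is the only element of $X$ for which both terms vanish.

Estimate (4.1) also applies to infeasible points, so it controls discretizations of the original equations. Let $\mathcal P_N$ denote the vector polynomials of degree at most $N$.

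**Corollary 4.3.** *Let (A1)–(A3) hold and let $\omega$ be sufficiently large. There are $C>0$ and $\rho<1$ such that, for all large $N$, the function $J+\omega\mathcal V$ has a local minimizer $z_N$ on $\mathcal P_N$ with $|z_N-\hat z|_0\le C\rho^N$.*

*Proof.* Use (4.1) with $\theta=1/2$. Since $\hat z$ is analytic, there are $p_N\in\mathcal P_N$ and $\rho_1<1$ with $|p_N-\hat z|_m\le C\rho_1^N$. Hence $(J+\omega\mathcal V)(p_N)\le J(\hat z)+C\rho_1^N$.

Let $z_N$ minimize $J+\omega\mathcal V$ on the compact set $\{z\in\mathcal P_N\mid|z-\hat z|_m\le\varepsilon\}$. Then (4.1) gives $|z_N-\hat z|_0^{5/2}\le C\rho_1^N$. By Markov's inequality,
$$|z_N-p_N|_m\le CN^{2m}|z_N-p_N|_0\to0 .$$
So $z_N$ is an interior point of that set for large $N$. ☐

## 5. Sharp conditions for finite index

We now drop analyticity and determine $m$. Let (A1) and (A3) hold, and suppose that there are no inequality constraints. The *Jacobi DAE* is
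$$\mathcal J(k,\lambda):=\big(\mathcal H''_{zz}[\cdot]k+L^*\lambda,\ Lk\big)=(\vartheta,r).$$
The operator $\mathcal J$ is formally self-adjoint. We assume that it has finite index in the following sense.

**(A5)** There are integers $\nu\ge1$, $d\ge0$ and smooth matrix functions $G_j,\Phi,\Psi$, with $\operatorname{rank}\Phi(t)=d$ on $I$, such that for each smooth $b$ the smooth solutions of $\mathcal JY=b$ are exactly
$$Y(t)=\sum_{j=0}^{\nu-1}G_j(t)b^{(j)}(t)+\Phi(t)\Big(\zeta+\int_{t_0}^t\Psi(s)b(s)\,ds\Big),\qquad\zeta\in\mathbb R^d.\tag{5.1}$$

This is the solution formula of a linear DAE of differentiation index $\nu$, compare [6, 11]. Nothing is assumed about the index of the nonlinear DAE near $\hat z$. Two integers enter the result.

- Let $S=\sum_jS_jD^j$ be the block of $\sum_jG_jD^j$ that maps $\vartheta$ to $k$. Let $\sigma$ be its order, with $\sigma=0$ if $S=0$, and put $q:=\lceil\sigma/2\rceil$. We shall see that $\sigma=2q$.
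- Let $\mu\ge0$ be such that $L$ has a linear right inverse $R$ on smooth functions with $\|Rr\|_s\le C\|r\|_{\mu,s}$ for $1\le s\le\infty$. By (5.1), $\mu=\nu-1$ is always admissible. For ODEs, or if $g'_{(y,u)}[t]$ has full row rank, we may take $\mu=0$.

Set
$$m:=\mu+2q,\qquad p:=2+2q/m\in[2,3],$$
with $p:=2$ if $m=0$, and let $p'$ be the conjugate exponent. We write $\lesssim$ for inequalities up to a constant that does not depend on the variation.

We use the Gagliardo-Nirenberg inequality [20]. For $0\le j\le l$, $l\ge1$, $1\le s<\infty$ and $\gamma=1-j/l$,
$$\|w^{(j)}\|_{s/\gamma}\lesssim\|w\|_s^\gamma\,\|w^{(l)}\|_\infty^{1-\gamma}+\|w\|_s.\tag{5.2}$$
Let $\mathcal D:=C_c^\infty(t_0,t_f)$ and $\|w\|_{-q}:=\sup\{\langle w,\vartheta\rangle\mid\vartheta\in\mathcal D,\ \|\vartheta\|_{q,2}\le1\}$. The $q$-th primitive $W$ of $w$ that is orthogonal to the polynomials of degree less than $q$ satisfies $\|W\|_2\lesssim\|w\|_{-q}$. Applying (5.2) to $W$ with $s=2$, $j=q$, $l=m+q$ gives
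$$\|w\|_p^p\lesssim\|w\|_{-q}^2\,|w|_m^{p-2}.\tag{5.3}$$
For $q=0$ this is trivial. The differential equation contained in $L$ also gives
$$|\partial w|\lesssim\|w\|_1+\|Lw\|_1.\tag{5.4}$$

*Step 1: Jacobi fields.* Let $Y$ have compact support in $(t_0,t_f)$. Evaluating (5.1) near $t_0$ and near $t_f$ gives $\zeta=0$ and $\int_I\Psi\mathcal JY=0$. So the columns of $\Psi^\top$ solve the homogeneous Jacobi DAE. Let $\mathcal M$ be the span of their $k$-components. Then $L\mathcal M=0$, and integration by parts shows
$$|Q(v,w)|\lesssim|v|_0\,|\partial w|\qquad\text{for }v\in\mathcal M\text{ and smooth }w\text{ with }Lw=0.\tag{5.5}$$

Let $\mathcal D_0:=\{\vartheta\in\mathcal D\mid\vartheta\perp\mathcal M\}$. For $\vartheta\in\mathcal D_0$, the solution (5.1) with $b=(\vartheta,0)$ and $\zeta=0$ has compact support. Its $k$-component $k_\vartheta$ lies in $X$, and
$$Q(k_\vartheta,h)=\langle\vartheta,h\rangle\quad(h\in X),\qquad Q(k_\vartheta)=\langle\vartheta,k_\vartheta\rangle\lesssim\|\vartheta\|_{q,2}^2.\tag{5.6}$$
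The last bound follows by integration by parts, since $\sigma\le2q$.

Choose a basis $(v_i)$ of $\mathcal M$ and functions $e_i\in\mathcal D$ with $\langle e_i,v_j\rangle=\delta_{ij}$. For $\vartheta\in\mathcal D$ put $\Pi\vartheta:=\vartheta-\sum_i\langle\vartheta,v_i\rangle e_i\in\mathcal D_0$. For $h_0\in X$ put
$$v:=\sum_i\langle e_i,h_0\rangle v_i,\qquad w:=h_0-v .$$
Then $\langle\vartheta,w\rangle=\langle\Pi\vartheta,h_0\rangle$. So (5.6) and the Cauchy-Schwarz inequality give
$$\|w\|_{-q}\lesssim Q(h_0)^{1/2}.\tag{5.7}$$

To bound $v$, choose $\tilde v\in\mathcal M\cap X$ with $|v-\tilde v|_0\lesssim|Bv|=|Bw|\lesssim|\partial w|$. The space $\mathcal M\cap X$ has finite dimension, so (A3) and (5.5) yield
$$|\tilde v|_0^2\lesssim Q(\tilde v)=Q(\tilde v,h_0)-Q(\tilde v,h_0-\tilde v)\lesssim|\tilde v|_0\big(Q(h_0)^{1/2}+|\partial w|\big).$$
With (5.4) we obtain
$$|v|_0\lesssim Q(h_0)^{1/2}+\|w\|_1.\tag{5.8}$$

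*Step 2: the residual.* Let $z=\hat z+h$ be feasible with $h\ne0$, and put
$$M:=|h|_m,\qquad a:=\|h\|_p\lesssim M,\qquad\Gamma:=a^pM^{2-p}.$$
Assume that $M$ is small. Then
$$\|Lh\|_{\mu,p}+|Bh|\lesssim aM,\qquad\|Lh\|_{\mu,p'}+|Bh|\lesssim a^{p-1}M^{3-p}.\tag{5.9}$$

To see this, note that $-Lh$ is the quadratic Taylor remainder of $(f,g)$. Its derivatives up to order $\mu$ are bounded by sums of products $|h^{(i)}||h^{(j)}|$ with $i+j\le\mu$. Let $m\ge1$. By (5.2) and Hölder's inequality, such a product has $L_{p/\gamma}$ norm $\lesssim a^\gamma M^{2-\gamma}$ for $\gamma=2-(i+j)/m$. Its $L_\infty$ norm is at most $M^2$, so the same bound holds for all smaller $\gamma>0$.

Since $2-\mu/m=p-1\ge1$, we may take $\gamma=1$ and $\gamma=p-1$. This gives the bounds on $Lh$, which for $m=0$ are immediate. Finally $|\partial h|\lesssim a$ by (5.4), so $|Bh|\lesssim a^2$, and (5.9) follows.

*Step 3: the lower bound.* We claim that $\Gamma\lesssim Q(h)$. The proof uses only (5.9) and $|h|_m\lesssim M$. Since $h_x\in W_{m+1,\infty}$, these bounds persist under mollification, up to a fixed factor. So we may assume that $h$ is smooth.

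Let $R_B$ be a linear right inverse of the map $B:\ker L\to B(\ker L)$, where $\ker L$ consists of smooth functions. Put
$$h_1:=RLh+R_BB(h-RLh),\qquad h_0:=h-h_1\in X .$$
By (5.4) and (5.9),
$$\|h_1\|_p+|\partial h_1|\lesssim aM,\qquad\|h_1\|_{p'}+|\partial h_1|\lesssim a^{p-1}M^{3-p}.$$
Hölder's inequality gives
$$0\le Q(h_0)\le Q(h)+CM\Gamma.\tag{5.10}$$
In particular $Q(h_0)\lesssim M^2$.

Write $h_0=v+w$ as in Step 1. Then $|v|_m\lesssim\|h_0\|_1\lesssim M$, so $|h-v|_m\lesssim M$. Moreover,
$$\|h_1\|_{-q}^2\lesssim\|h_1\|_{p'}^2\lesssim M^2\Gamma\,(a/M)^{p-2}\lesssim M^2\Gamma .$$
Applying (5.3) to $h-v=w+h_1$ and using (5.7), we get
$$\|h-v\|_p^p\lesssim\big(Q(h_0)+M^2\Gamma\big)M^{p-2}.$$
By (5.8),
$$a\lesssim\|h-v\|_p+|v|_0\lesssim\|h-v\|_p+Q(h_0)^{1/2}+aM .$$
The last term can be absorbed, and $Q(h_0)^{p/2}\lesssim Q(h_0)M^{p-2}$. Thus $\Gamma\lesssim Q(h_0)+M^2\Gamma$. Together with (5.10), this proves the claim for small $M$.

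For feasible $z$ we have $\mathcal L(z)=J(z)$, and the remainder in (2.1) is $\lesssim a^pM^{3-p}=M\Gamma$. This establishes the following theorem.

**Theorem 5.1.** *Let (A1), (A3) and (A5) hold for a problem without inequality constraints. Then $\hat z$ is a strict local minimizer of order $m=\mu+2q$. There are $\gamma,\varepsilon>0$ such that*
$$J(z)\ge J(\hat z)+\gamma\,\|z-\hat z\|_p^p\;|z-\hat z|_m^{2-p}$$
*for all feasible $z$ with $0<|z-\hat z|_m\le\varepsilon$.*

If $g'_{(y,u)}[t]$ has full row rank and the strengthened Legendre-Clebsch condition holds, then $\mu=q=0$. We then recover weak local minimality with quadratic growth in $L_2$.

To show that $2q$ derivatives are needed, let $\sigma\ge1$ and choose $\tau\in(t_0,t_f)$ with $S_\sigma(\tau)\ne0$. For $\alpha\in C_c^\infty((-1,1),\mathbb R^n)$ let $\vartheta_\delta:=\Pi\,\alpha((\cdot-\tau)/\delta)$ and $k_\delta:=k_{\vartheta_\delta}$. The correction made by $\Pi$ is $O(\delta)$ in every $C^j$. So (5.1) gives $|k_\delta|_j=O(\delta^{-\sigma-j})$ and
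$$k_\delta(t)=\delta^{-\sigma}S_\sigma(\tau)\,\alpha^{(\sigma)}\Big(\frac{t-\tau}\delta\Big)+\begin{cases}O(\delta^{1-\sigma}),&|t-\tau|\le\delta,\\O(\delta),&\text{otherwise}.\end{cases}$$
For two profiles $\alpha,\tilde\alpha$ it follows from (5.6) that
$$\delta^{\sigma-1}Q(k_\delta,\tilde k_\delta)\to\int\alpha^\top S_\sigma(\tau)\,\tilde\alpha^{(\sigma)}\,ds .$$
The limit is therefore a symmetric nonnegative form. If $\sigma$ were odd, the reflection $s\mapsto-s$ would change its sign. The form would then vanish, contrary to $S_\sigma(\tau)\neq0$. Hence $\sigma=2q$.

Choose $\xi\in\mathbb R^n$ and $\alpha$ with $\int(\xi^\top S_\sigma(\tau)\alpha^{(\sigma)})^3>0$. This is possible because the $\sigma$-th derivative of a scalar test function can be a tall narrow bump of unit mass plus a bounded correction of its first $\sigma$ moments. For $h_\delta:=\delta^{2\sigma-1/2}k_\delta\in X$ and small $\delta$ we get
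$$|h_\delta|_{\sigma-1}=O(\delta^{1/2}),\qquad Q(h_\delta)=O(\delta^{3\sigma}),\qquad\int_I(\xi^\top h_\delta)^3\,dt\gtrsim\delta^{3\sigma-1/2}.$$
These three estimates prove the following.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1 we have $\sigma=2q$. If $q\ge1$, there is $\xi\in\mathbb R^n$ such that $h=0$ is not a local minimizer of order $2q-1$ of the problem*
$$\text{minimize}\quad\tfrac12Q(h)-\int_I(\xi^\top h)^3\,dt\qquad\text{subject to}\quad Lh=0,\ Bh=0 .$$
*This problem has the same accessory problem as (OCP). So if $\mu=0$, then $2q$ is the least order of minimality that the given accessory problem guarantees.*

## 6. Examples

In all examples $\hat z=0$. Unless stated otherwise, $I=[0,1]$ and the multipliers vanish.

**Example 6.1 (no constant rank, no coercivity).** Minimize $\int_0^1(x_3^2-\frac14x_2^2+y^3)\,dt$ subject to
$$\dot x_1=y,\quad\dot x_2=x_1,\quad\dot x_3=u,\quad0=t\,x_1-x_3+y^2-u^2,\quad x_2(1)=0 .$$
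The Jacobian $g'_{(y,u)}=(2y,-2u)$ vanishes at $\hat z$. It does not vanish at the nearby feasible points $x=(s,\ s(t-1),\ st-s^2)$, $y=0$, $u=s$, $s\ne0$. The linearization gives $u=x_1+ty$, so the equation for $y$ is singular at $t=0$.

With $P=\operatorname{diag}(0,t,0)$ in Remark 4.2, we find on $X$
$$Q(h)=2\int_0^1\big(t^2\dot x_2^2-\tfrac14x_2^2\big)\,dt=2\int_0^1\big(t\dot x_2+\tfrac12x_2\big)^2\,dt .$$
The integrand vanishes identically only for $x_2=Ct^{-1/2}$, which is smooth only if $C=0$. So (A3) holds, and $\hat z$ is a strict local minimizer of finite order. Since $\frac14$ is the optimal Hardy constant, $Q$ is not coercive even with respect to $\|x_2\|_2$.

**Example 6.2 (the order $\mu+2q$ is sharp).** Let $m=\mu+2q\ge1$. Consider the integrator chains $v^{(q)}=u\in\mathbb R^2$ and $w^{(\mu)}=y\in\mathbb R$. Minimize
$$\int_0^1\big(|v|^2+y\,u_2\big)\,dt\qquad\text{subject to}\qquad0=w-u_1^2 .$$
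On $X$ we have $w=y=0$ and $Q=2\|v\|_2^2$, so (A3) holds. The operator $L$ has a right inverse that loses $\mu$ derivatives. The Jacobi DAE is solved by differentiation alone: first for the chain of $w$, then for the chain of $v$ and its multipliers, and then for the remaining multipliers. So (A5) holds with $d=0$ and $\sigma=2q$.

Take $0\ne\alpha_1\in C_c^\infty(0,1)$ and $\alpha_2:=(-1)^{q+1}D^{\mu+q}\big((\alpha_1^{(q)})^2\big)$. Put $v=\delta^{m+q-1/4}\alpha(t/\delta)$ and $w=u_1^2$. This trajectory is feasible, $|z|_{m-1}=O(\delta^{1/2})$, and
$$J(z)=\delta^{2m+2q+1/4}\big(\delta^{1/4}\|\alpha\|_2^2-\|\alpha_2\|_2^2\big)<0$$
for small $\delta$. Thus $\hat z$ is a local minimizer of order $m$ but not of order $m-1$.

**Example 6.3 (the role of analyticity).** Let $0\ne\alpha\in C_c^\infty(\frac12,1)$ with $\alpha\ge0$. For the cost $\int_0^1(t^{2N}u^2+u^3)\,dt$, the controls $u=-\delta^{2N-1/2}\alpha(t/\delta)$ show that order $2N-1$ fails. So $m$ in Theorem 4.1 cannot be bounded in terms of the dimensions.

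The multipliers must be analytic even if the data are polynomial. Minimize $x(1)+\int_0^1u^3\,dt$ subject to
$$\dot x=y,\qquad 0=t^2y+x-u^2 .$$
The functions $\lambda_f=e^{1-1/t}$ and $\lambda_g=-\lambda_f/t^2$ are smooth multipliers. On $X$ we have $x=y=0$ and $Q=2\int t^{-2}\lambda_fu^2\,dt$, so (A3) holds. Now put
$$u=-\delta^N\alpha(t/\delta),\qquad x(t)=\lambda_f(t)^{-1}\int_0^ts^{-2}\lambda_f(s)\,u(s)^2\,ds .$$
Then $x=0$ on $[0,\delta/2]$ and $|x|_0\le|u|_0^2$. The equation $\dot x=(u^2-x)/t^2$ gives $|x|_j=O(\delta^{2N-2j})$. Moreover $x(1)=O(e^{-1/\delta})$, whereas $\int u^3$ is a negative multiple of $\delta^{3N+1}$. Since $N$ is arbitrary, $\hat z$ is not a local minimizer of any order.

**Example 6.4 (the multiplier must not depend on the direction).** In finite dimensions it suffices that each nonzero critical direction has some multiplier with $Q>0$. This fails here. On $[-1,1]$, with constant states $\alpha,\beta$, minimize $-\alpha^4$ subject to $\dot x=u$, $x(\pm1)=0$ and
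$$\int u^2=\alpha^2,\qquad\int t^2x^2=\beta^2,\qquad\int x^2=2\alpha\beta-\alpha^4 .$$
The integrals are represented by additional states that start at $0$. Every choice of multipliers for these three constraints gives an analytic KKT point.

For $x\ne0$ with $x(\pm1)=0$ we have
$$\int x^2=-2\int tx\dot x<2\|\dot x\|_2\|tx\|_2,$$
since equality holds only for Gaussians. So the quadratic parts of the three constraints have no common nonzero root. Each nonzero critical direction therefore has a multiplier with $Q>0$.

Let $x_\delta$ be $e^{-t^2/(2\delta^2)}$ multiplied by a fixed cutoff function that equals $1$ near $0$. Put $\alpha_\delta=\|\dot x_\delta\|_2$ and $\beta_\delta=\|tx_\delta\|_2$. The defect $\Delta_\delta=2\alpha_\delta\beta_\delta-\int x_\delta^2$ is positive and exponentially small. Multiplying $(x_\delta,\alpha_\delta,\beta_\delta)$ by $\Delta_\delta^{1/2}/\alpha_\delta^2$ gives feasible points with negative cost that tend to $0$ in every $C^m$.

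## 7. Conclusions

At an analytic KKT point of an analytic problem, positivity of the second variation on the critical space implies a strict local minimum of finite order, for any structure of the DAE and of the path constraints. For smooth problems without inequality constraints and with a Jacobi DAE of finite index, the sharp order is $\mu+2q$.

Three questions are left open. We have assumed the existence of multipliers and have not derived it. Constraints with vanishing multiplier are omitted from the critical space, so in their presence (A3) can be stronger than positivity on the critical cone. Finally, the proof of Theorem 4.1 gives no formula for $m$ at singular points of the linearization, and Example 6.3 shows that such a formula must involve orders of vanishing.
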